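\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wto}{\rightharpoonup}
\def\b#1{\boldsymbol{#1}}
\def\dx{\,\mathrm dx}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generic nondegeneracy and uniqueness in phase field based shape and topology optimization for fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the phase field formulation of shape and topology optimization for stationary Navier--Stokes flow considered by Garcke, Hecht, Hinze and Kahle. Their optimality system is a necessary condition for minimizers with small velocity. We show that for a generic body force, at any Reynolds number, the linearized state operator is invertible at every local minimizer, and every solution of the system is nondegenerate. Together with positivity of the reduced Hessian, the system is then necessary and sufficient for local optimality. For an open and dense set of forces the optimal design is unique and locally Lipschitz continuous in the force.

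For the dissipated power and the total potential power, only the force has to be generic. For a general objective we also allow a generic linear term. As an application we obtain an a posteriori bound for the distance to the exact optimal design.
\end{abstract}

\section{Introduction}

Shape and topology optimization for fluids leads to nonconvex problems, and numerical methods usually compute solutions of a first order optimality system. To interpret such a solution one needs to know whether it is isolated, whether it is stable under perturbations, and whether it is a minimizer.

Garcke, Hecht, Hinze and Kahle \cite{GHHK} combined the porous medium model of \cite{BP} with a Ginzburg--Landau energy of double obstacle type. Their problem has a minimizer, and by \cite[Theorem 3]{GHHK}, proved in \cite{Hecht}, a minimizer with
\begin{equation}\label{e:small}
\|\nabla\b u\|_{L^2}<\mu/K_\Omega
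\end{equation}
satisfies a variational inequality with a uniquely determined adjoint state. Here $\mu$ is the viscosity and $K_\Omega$ is a continuity constant of the convective term. The model was developed further in \cite{GH,GHHKL,GHKL,HKS}, where the optimality conditions for the stationary problem remain of first order and rest on smallness or local uniqueness assumptions.

In related problems, finer information is usually assumed. Isolated minimizers are the starting point of \cite{PS}. A second order sufficient condition is a hypothesis in \cite{TW}, and \cite{CMR} also requires a nonsingular state. Singular linearizations are treated in \cite{Vexler} for semilinear elliptic equations.

In this work we prove that all these properties hold for generic data in the problem of \cite{GHHK}, in two and three dimensions and for arbitrary viscosity and boundary data. The models for this result are the theorem of Foias and Temam \cite{FT} on stationary flows with a generic force, and the theorem of Spingarn and Rockafellar \cite{SR} on generic finite dimensional programs; see also \cite{DIL}. Three difficulties prevent a direct use of their methods.

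First, the obstacle constraint makes the optimality system nonsmooth. We show that the solution operator of the obstacle problem becomes strictly differentiable, in a weak sense, in a finer topology which is still separable. This suffices for a Sard lemma. Second, the design is a coefficient in the state equation, so the pressure may absorb a change of design, and transversality with respect to the force is not evident. We show that its failure would require more regularity than a generic $L^2$ force has. Third, a minimizer with a singular state is not known in advance to solve the optimality system. We exclude such minimizers with an auxiliary problem in which the data are additional controls.

Section~\ref{s:problem} contains the setting and the main results. Section~\ref{s:local} studies the optimality system for arbitrary data, and Section~\ref{s:trans} establishes transversality. The main results are proved in Section~\ref{s:generic} and applied to error estimation in Section~\ref{s:error}.

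\section{The phase field problem and its optimality system}\label{s:problem}

We write $(\cdot,\cdot)$ for $L^2$ inner products and use boldface letters for vector fields. The following objects are fixed throughout.

\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with connected exterior, and $\b g\in\b H^{1/2}(\partial\Omega)$ has zero flux. The numbers $\mu,\gamma,\epsilon>0$ and $\beta\in(-1,1)$ are arbitrary.
\item[\textbf{(A2)}] The interpolation function $\alpha\in C^4([-1,1])$ is nonnegative, and $\alpha'<0$ on $(-1,1)$. We extend it to an element of $C^4_c(\R)$.
\item[\textbf{(A3)}] $F\in C^1(\b H^1(\Omega))$ has a G\^ateaux differentiable derivative, and $(\b u,\b v)\mapsto F''(\b u)\b v\in\b H^1(\Omega)'$ is continuous.
\end{itemize}

The rational interpolation function used in \cite{GHHK} satisfies (A2). Assumption (A3) implies that $F''$ is symmetric and locally bounded. It holds for $F(\b u)=\int_\Omega f(x,\b u,\mathrm D\b u)\dx$ if the Carath\'eodory function $f$ is $C^2$ in its last two arguments with bounded second derivatives, $f(\cdot,0,0)\in L^1$, and its first derivatives at $(\cdot,0,0)$ lie in $L^2$.

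Let $\b U$ and $\b V$ be the sets of solenoidal $\b H^1$ fields with trace $\b g$ and $\b 0$, respectively, and let
\[
\Phi_{ad}:=\Big\{\varphi\in H^1(\Omega)\ \Big|\ |\varphi|\le1,\ \int_\Omega\varphi\dx=\beta|\Omega|\Big\}.
\]
Given $\b f,\b h\in\b L^2(\Omega)$, we minimize
\begin{equation}\label{e:J}
J(\varphi,\b u):=F(\b u)-(\b h,\b u)+\int_\Omega\frac12\alpha(\varphi)|\b u|^2+\frac{\gamma\epsilon}2|\nabla\varphi|^2+\frac\gamma{2\epsilon}(1-\varphi^2)\dx
\end{equation}
over the \emph{feasible} pairs $\omega=(\varphi,\b u)\in\Phi_{ad}\times\b U$, that is, those with
\begin{equation}\label{e:state}
e(\varphi,\b u):=\alpha(\varphi)\b u-\mu\Delta\b u+(\b u\cdot\nabla)\b u=\b f\quad\text{in }\b V'.
\end{equation}
Every design has at least one state \cite[Lemma 4]{GH}, and it may have several. Local minimizers are understood in $H^1\times\b H^1$. We call $\omega$ \emph{regular} if
\[
L=L(\omega):\b V\to\b V',\qquad L\b v:=\alpha(\varphi)\b v-\mu\Delta\b v+(\b u\cdot\nabla)\b v+(\b v\cdot\nabla)\b u,
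\]
is invertible, and \emph{singular} otherwise. The operator $L$ is Fredholm of index zero, and it is coercive under \eqref{e:small}. With $S(\b q):=\mathrm D\b q+\mathrm D\b q^T$, its adjoint is
\[
L^*\b q=\alpha(\varphi)\b q-\mu\Delta\b q-S(\b q)\b u.
\]

We treat two choices of a variable datum $\b y\in\b Y$. Each comes with a linear map $\Lambda$ acting on triples $z=(\varphi,\b u,\b q)$.

\begin{itemize}
\item[\textbf{(I)}] $F(\b u)=\frac\mu2\|\nabla\b u\|_{L^2}^2$ and $\b h=\vartheta\b f$ with fixed $\vartheta\in\{0,1\}$. Here $\b y=\b f$, $\b Y=\b L^2(\Omega)$ and $\Lambda z=\b q-\vartheta\b u$. The choice $\vartheta=0$ gives the dissipated power, and $\vartheta=1$ gives the total potential power.
\item[\textbf{(II)}] $F$ is any functional satisfying (A3). Here $\b y=(\b f,\b h)$, $\b Y=\b L^2(\Omega)^2$ and $\Lambda z=(\b q,-\b u)$.
\end{itemize}

We write $J_{\b y}$ for \eqref{e:J}. In both cases the Lagrangian has the form
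\[
\cL_{\b y}(z):=J_{\b y}(\varphi,\b u)-\langle e(\varphi,\b u)-\b f,\b q\rangle=\cL(z)+(\b y,\Lambda z),
\]
where $\cL$ does not depend on $\b y$ and $\cL-F$ is of class $C^2$. We put
\[
Z:=\Phi_{ad}\times\b U\times\b V,\qquad X:=H^1_{(0)}\times\b V\times\b V,
\]
where $H^1_{(0)}$ consists of the $H^1$ functions with mean zero. For pairs $\omega$, triples $z$ and their components, $\|\cdot\|$ is the $H^1$ norm.

A point $z\in Z$ is \emph{stationary} for $\b y$ if $\cL_{\b y}'(z)(\tilde z-z)\ge0$ for all $\tilde z\in Z$. This means that \eqref{e:state} holds together with
\begin{align}
L^*\b q&=\alpha(\varphi)\b u+F'(\b u)-\b h&&\text{in }\b V',\label{e:adj}\\
\gamma\epsilon(\nabla\varphi,\nabla(\tilde\varphi-\varphi))+(G,\tilde\varphi-\varphi)&\ge0&&\forall\tilde\varphi\in\Phi_{ad},\label{e:VI}
\end{align}
where
\[
G=G(z):=\alpha'(\varphi)W-\frac\gamma\epsilon\varphi,\qquad W:=\frac12|\b u|^2-\b u\cdot\b q.
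\]
The map $z\mapsto G(z)\in L^2(\Omega)$ is locally Lipschitz. With the multiplier $\lambda$ of the next lemma, \eqref{e:state}--\eqref{e:VI} is the optimality system of \cite[Theorem 3]{GHHK}. We write
\[
\lambda_s(t):=s\max(0,t-1)+s\min(0,t+1).
\]

\begin{lemma}\label{l:obstacle}
For $G\in L^2(\Omega)$ let $\varphi\in\Phi_{ad}$ be the unique solution of \eqref{e:VI}. There are unique $\lambda\in\R$ and $\sigma\in L^2(\Omega)$ with
\begin{equation}\label{e:mult}
\sigma\varphi=|\sigma|,\qquad\gamma\epsilon(\nabla\varphi,\nabla\eta)+(G+\lambda+\sigma,\eta)=0\quad\forall\eta\in H^1(\Omega),
\end{equation}
and $\varphi\in C(\overline\Omega)\cap H^2_{loc}(\Omega)$. If $G_n\to G$ in $L^2$, then $\varphi_n\to\varphi$ in $H^1$ and uniformly, and $\sigma_n\wto\sigma$ in $L^2$.
\end{lemma}

\begin{proof}
The argument is standard, compare \cite{BE}. Since $|\beta|<1$, convex duality provides a multiplier $\lambda$ for the mass constraint. Then $\varphi$ is the unique minimizer of
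\[
\frac{\gamma\epsilon}2\|\nabla\eta\|_{L^2}^2+\frac12\|\eta-\varphi\|_{L^2}^2+(G+\lambda,\eta)\quad\text{subject to }|\eta|\le1.
\]
Replace the constraint by the penalty with derivative $\lambda_s$. The minimizers $\varphi_s$ converge weakly in $H^1$ to $\varphi$ as $s\to\infty$. Testing their equation with $\lambda_s(\varphi_s)$ gives $\|\lambda_s(\varphi_s)\|_{L^2}\le\|G+\lambda+\varphi_s-\varphi\|_{L^2}$. A weak limit $\sigma$ satisfies \eqref{e:mult} and $\|\sigma\|_{L^2}\le\|G+\lambda\|_{L^2}$.

As $\Omega$ is connected, $\int_\Omega(1-\varphi^2)\dx>0$. Testing \eqref{e:mult} with $1-\varphi^2$ eliminates $\sigma$ and expresses $\lambda$ as a continuous function of $(G,\varphi)\in L^2\times\Phi_{ad}$. This gives uniqueness. The map $G\mapsto\varphi\in H^1$ is Lipschitz by monotonicity, and the weak convergence of $\sigma_n$ follows. Finally, a weak solution of the Neumann problem on a Lipschitz domain in dimension $d\le3$ is bounded in a H\"older space on $\overline\Omega$ by its $L^2$ norm and that of the right-hand side \cite{Nittka}. This gives uniform convergence.
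\end{proof}

With $G$ we associate the open set $I:=\{x\in\Omega\mid|\varphi(x)|<1\}$ and two closed subspaces of $H^1(\Omega)$,
\[
T_0:=\overline{\{\eta\in H^1\mid|\eta|\le C(1-\varphi^2)\text{ for some }C\}}\ \subset\ T_1:=\{\eta\in H^1\mid\sigma\eta=0\text{ a.e.}\}.
\]
Elements of $T_0$ vanish a.e.\ outside $I$, and $C_c^\infty(I)\subset T_0$. The critical cone of Mignot's sensitivity theory \cite{Mignot} lies between these spaces, so $T_0=T_1$ is a form of strict complementarity. We set
\[
X_i:=(T_i\cap H^1_{(0)})\times\b V\times\b V,\qquad i=0,1.
\]
A stationary point $z$ is \emph{nondegenerate} if it is regular, $T_0=T_1$, and the symmetric form $\cL''(z)$ has trivial kernel on $X_0$.

At a regular stationary point the reduced Hessian is
\[
Q(\eta):=\cL''(z)[(\eta,\b v_\eta,\b0),(\eta,\b v_\eta,\b0)],\qquad\b v_\eta:=-L^{-1}(\alpha'(\varphi)\eta\b u),
\]
and the strong second order condition reads
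\begin{equation}\label{e:SSC}
Q(\eta)>0\quad\text{for all }\eta\in T_1\cap H^1_{(0)},\ \eta\ne0.
\end{equation}

Finally, let $\mathcal R:=L^2(\Omega)\times\b V'\times\b V'$. For $\rho\in\mathcal R$ we call $z\in Z$ \emph{$\rho$-stationary} if $(\cL'(z)+\rho)(\tilde z-z)\ge0$ for all $\tilde z\in Z$. Then $\varphi$ solves \eqref{e:VI} with $G$ equal to $G(z)$ plus the first component of $\rho$. Stationarity for $\b y$ is the case $\rho=\Lambda^*\b y:=(\b y,\Lambda\,\cdot)$. A stationary point $z$ for $\b y$ is \emph{stable} if it is regular and
\begin{equation}\label{e:stable}
\|z_1-z_2\|\le C\|\rho_1-\rho_2\|_{\mathcal R}
\end{equation}
whenever $z_i$ is $\rho_i$-stationary and $(z_i,\rho_i)$ is sufficiently close to $(z,\Lambda^*\b y)$. This is the Lipschitz estimate in Robinson's strong regularity \cite{Robinson}. Stable points are isolated, and nearby stationary points for nearby data are again stable.

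\begin{theorem}\label{t:main}
Assume (A1)--(A3). In each of the cases (I) and (II) there is a residual subset of $\b Y$ such that the following holds for every $\b y$ in it.
\begin{enumerate}
\item[(i)] Every local minimizer is regular. The adjoint equation \eqref{e:adj} has exactly one solution, and \eqref{e:VI} holds.
\item[(ii)] Every stationary point is nondegenerate and stable. For each $R>0$ only finitely many of them satisfy $\|\b q\|\le R$.
\item[(iii)] A feasible pair $\omega$ is a local minimizer if and only if it extends to a stationary point satisfying \eqref{e:SSC}. In that case there is $c>0$ with
\begin{equation}\label{e:growth}
J_{\b y}(\tilde\omega)\ge J_{\b y}(\omega)+c\|\tilde\omega-\omega\|^2\quad\text{for all feasible $\tilde\omega$ near $\omega$}.
\end{equation}
\item[(iv)] There is exactly one global minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:open}
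In the same setting the following sets are open and dense in $\b Y$.
\begin{enumerate}
\item[(a)] The set of data for which the global minimizer is unique and extends to a stable stationary point satisfying \eqref{e:SSC}. On this set that point is a locally Lipschitz function of $\b y$.
\item[(b)] For given $R>0$, the set of data for which all stationary points with $\|\b q\|\le R$ are stable. These points are then finite in number.
\end{enumerate}
In particular, each of the two sets contains a dense set of smooth data.
\end{theorem}

\begin{remark}
For $\theta<1$, the stationary points with $\|\nabla\b u\|_{L^2}\le\theta\mu/K_\Omega$ have bounded adjoint states, by coercivity of $L$ and Lemma~\ref{l:compact}. So generically there are finitely many of them. At large Reynolds numbers, (ii) still allows a sequence of stationary points with $\|\b q\|\to\infty$.
\end{remark}

\begin{remark}
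Some data have to be excluded. Consider case (I) in the unit disc with $\b f=\b g=\b0$ and $\beta=0$. Then $\b u=\b0$, and $J$ is the Ginzburg--Landau energy. Its minimizers approach half discs as $\epsilon\searrow0$, see \cite{BE}. For small $\epsilon$ their rotations therefore form a continuum of minimizers, and (ii)--(iv) fail. Our theorems do not decide whether a prescribed datum is exceptional.
\end{remark}

\section{Local analysis of the optimality system}\label{s:local}

The results of this section hold for all data.

\subsection{Compactness}

By (A1) there is a Hopf extension $\b\psi\in\b U$ with
\begin{equation}\label{e:hopf}
|((\b v\cdot\nabla)\b\psi,\b v)|\le\frac\mu2\|\nabla\b v\|^2_{L^2}\quad\forall\b v\in\b V,
\end{equation}
see \cite[Lemma IX.4.2]{Galdi}.

\begin{lemma}\label{l:compact}
(a) The states belonging to a bounded set of data lie in a compact subset of $\b H^1(\Omega)$. Let $\b y_n\wto\b y$, and let $\omega_n$ be feasible for $\b y_n$ with $\varphi_n$ bounded in $H^1$. Then along a subsequence $\varphi_n\wto\varphi$ and $\b u_n\to\b u$ in $H^1$, the limit $\omega$ is feasible for $\b y$,
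\[
J_{\b y}(\omega)\le\liminf J_{\b y_n}(\omega_n),\qquad L(\omega_n)\to L(\omega)\text{ in norm}.
\]
In particular, global minimizers exist.

(b) If $\b y_n\to\b y$ and $z_n$ is stationary for $\b y_n$ with $\b q_n$ bounded, then a subsequence converges in $Z$ to a stationary point for $\b y$.
\end{lemma}

\begin{proof}
Testing \eqref{e:state} with $\b u-\b\psi$ bounds the states in $\b H^1$. All terms of \eqref{e:state} other than $\mu\Delta\b u$ then lie in a compact subset of $\b V'$. This and the Rellich theorem give (a). In (b), $G(z_n)$ is bounded in $L^2$, so $\varphi_n$ is bounded in $H^1$. Along a subsequence $z_n\wto z$, $\b u_n\to\b u$, and $G(z_n)\to G(z)$ in $L^2$. Lemma~\ref{l:obstacle} gives $\varphi_n\to\varphi$, and \eqref{e:adj} gives $\b q_n\to\b q$.
\end{proof}

If $z_1,z_2$ lie near a given point of $Z$ and $z_i$ is $\rho_i$-stationary, then
\begin{equation}\label{e:garding}
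\|z_1-z_2\|\le C\big(\|z_1-z_2\|_{L^2}+\|\rho_1-\rho_2\|_{\mathcal R}\big).
\end{equation}
To see this, test the variational inequalities with each other, the difference of the state equations with $\b u_1-\b u_2$, and the difference of the adjoint equations with $\b q_1-\b q_2$. On bounded subsets of $Z$, all terms except the Laplacians and $F'$ are Lipschitz from $L^4$ into the dual spaces. The term $F'(\b u_1)-F'(\b u_2)$ occurs only in the last step, when $\|\b u_1-\b u_2\|$ has already been estimated. Ehrling's lemma replaces $L^4$ by $L^2$.

The same computation gives, locally uniformly in $z$,
\begin{equation}\label{e:lingarding}
\|\zeta\|\le C\big(\|\zeta\|_{L^2}+\|\cL''(z)\zeta\|_{X_0'}\big)\quad\forall\zeta\in X_0.
\end{equation}
Being symmetric, $\cL''(z):X_0\to X_0'$ is therefore Fredholm of index zero.

\subsection{The fine topology}

The spaces $T_0$ and $T_1$ have opposite semicontinuity properties.

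\begin{itemize}
\item[(S0)] There are countably many continuous maps $\Phi_{ad}\to H^1(\Omega)$ whose values at each $\varphi$ form a dense subset of $T_0$. The same holds for $X_0$.
\item[(S1)] If $G_n\to G$ in $L^2$ and $T_1(G_n)\ni\eta_n\wto\eta$ in $H^1$, then $\eta\in T_1(G)$.
\end{itemize}

For (S0), truncate a dense sequence of $H^1(\Omega)$ at $\pm l(1-\varphi^2)$, $l\in\N$. Mean values are corrected by multiples of $1-\varphi^2$. Property (S1) follows from $\sigma_n\wto\sigma$. Consequently $\dist(\eta,T_0(G))$ is upper and $\dist(\eta,T_1(G))$ is lower semicontinuous in $G$.

Let $P_i(G)$ be the orthogonal projection of $H^1(\Omega)$ onto $T_i(G)$. We say that $G_n\to G$ \emph{finely} if $G_n\to G$ in $L^2$ and $P_i(G_n)\to P_i(G)$ pointwise for $i=0,1$. It suffices to test the projections on a countable dense set, so this defines a separable metrizable topology. By (S0) and (S1),
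\begin{equation}\label{e:finefree}
\text{if $T_0(G)=T_1(G)$, then $G_n\to G$ in $L^2$ implies $G_n\to G$ finely.}
\end{equation}

The next lemma places the limit of difference quotients in the smaller space, while it solves the linearized system on the larger one.

\begin{lemma}\label{l:secant}
Let $z_n$, $z_n'$, $z$ be $\rho_n$-, $\rho_n'$- and $\rho$-stationary, respectively. Suppose that $z_n,z_n'\to z$ and that the associated right-hand sides $G_n,G_n'$ converge finely to that of $z$. If $t_n>0$,
\[
(z_n-z_n')/t_n\wto\zeta\text{ in }X,\qquad(\rho_n-\rho_n')/t_n\to\dot\rho\text{ in }\mathcal R,
\]
then $\zeta\in X_0$, and $\cL''(z)\zeta+\dot\rho=0$ on $X_1$.
\end{lemma}

\begin{proof}
Let $\eta_n:=(\varphi_n-\varphi_n')/t_n\wto\eta$. Choose a Lipschitz function $0\le\chi\le1$ which equals $1$ on $\{\varphi\ge\frac12\}$ and $0$ on $\{\varphi\le-\frac12\}$. For large $n$, uniform convergence gives
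\begin{align*}
(\varphi_n-\varphi_n')^+&\le1-\varphi_n'\le4(1-(\varphi_n')^2)&&\text{on }\{\chi>0\},\\
(\varphi_n-\varphi_n')^+&\le1+\varphi_n\le4(1-\varphi_n^2)&&\text{on }\{\chi<1\}.
\end{align*}
Thus $\chi\eta_n^+\in T_0(G_n')$ and $(1-\chi)\eta_n^+\in T_0(G_n)$. Since the projections $P_0$ converge, the weak limits $\chi\eta^+$ and $(1-\chi)\eta^+$ lie in $T_0$. Exchanging the two sequences gives $\eta^-\in T_0$. Hence $\zeta\in X_0$.

For $0\le\theta\in T_1$, the functions
\[
\min\big((P_1(G_n)\theta)^+,(P_1(G_n')\theta)^+\big)\in T_1(G_n)\cap T_1(G_n')
\]
converge to $\theta$ in $H^1$. We apply this to positive and negative parts, and to $1-\varphi^2$ in order to correct the mean. It follows that each $\tilde\zeta\in X_1$ is a strong limit of elements $\tilde\zeta_n\in X_1(G_n)\cap X_1(G_n')$. By \eqref{e:mult},
\[
(\cL'(z_n)+\rho_n)\tilde\zeta_n=0=(\cL'(z_n')+\rho_n')\tilde\zeta_n.
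\]
Subtracting gives
\[
\int_0^1\cL''\big(z_n'+t(z_n-z_n')\big)\Big[\tilde\zeta_n,\frac{z_n-z_n'}{t_n}\Big]\,\mathrm dt+\frac{\rho_n-\rho_n'}{t_n}\,\tilde\zeta_n=0,
\]
and (A3) allows us to pass to the limit.
\end{proof}

\subsection{Regular points}

Since \eqref{e:small} implies regularity, part (a) of the following result contains \cite[Theorem 3]{GHHK} under our assumptions. Parts (a) and (b) use standard second order arguments.

\begin{theorem}\label{t:local}
(a) A regular local minimizer extends uniquely to a stationary point, and $Q\ge0$ on $T_0\cap H^1_{(0)}$.

(b) At a regular stationary point, \eqref{e:SSC} implies \eqref{e:growth}. Moreover, \eqref{e:SSC} then holds at all nearby stationary points for nearby data.

(c) A nondegenerate stationary point is stable. If it belongs to a local minimizer, it satisfies \eqref{e:SSC}.
\end{theorem}

\begin{proof}
(a) Near a regular pair, the implicit function theorem expresses the state as a $C^1$ function of $(\varphi,\b f)$. Its derivative in $\varphi$ is the compact map $\eta\mapsto\b v_\eta$. Define $\b q$ by \eqref{e:adj}; the chain rule gives \eqref{e:VI}. On feasible pairs $J_{\b y}=\cL_{\b y}(\cdot,\b q)$. Taylor's formula and \eqref{e:mult} thus give, for feasible $\tilde\omega$,
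\begin{equation}\label{e:taylor}
J_{\b y}(\tilde\omega)-J_{\b y}(\omega)=\int_\Omega|\sigma||\tilde\varphi-\varphi|\dx+\frac12\cL''(\hat z)[(\tilde\omega-\omega,\b0),(\tilde\omega-\omega,\b0)],
\end{equation}
with $\hat z$ between $z$ and $(\tilde\omega,\b q)$. If $\eta\in H^1_{(0)}$ and $|\eta|\le C(1-\varphi^2)$, then $\tilde\varphi=\varphi+t\eta$ is admissible for small $t$, and $Q(\eta)\ge0$ follows. Such functions are dense in $T_0\cap H^1_{(0)}$.

(b) Suppose that $z_n\to z$ and $\zeta_n=(\eta_n,\b v_n,\b0)\in X$, where $\|\nabla\eta_n\|_{L^2}=1$, $\eta_n\wto\eta\in T_1$ and $\b v_n\to\b v_\eta$. Then
\begin{equation}\label{e:legendre}
\cL''(z_n)[\zeta_n,\zeta_n]\to Q(\eta)+\gamma\epsilon\big(1-\|\nabla\eta\|_{L^2}^2\big)>0.
\end{equation}
Together with (S1), this shows that \eqref{e:SSC} persists.

If \eqref{e:growth} fails, there are feasible $\omega_n\to\omega$ with $J_{\b y}(\omega_n)-J_{\b y}(\omega)\le o(t_n^2)$, where $t_n:=\|\nabla(\varphi_n-\varphi)\|_{L^2}>0$. Put $\zeta_n:=(\omega_n-\omega,\b0)/t_n$. Along a subsequence $\eta_n\wto\eta$ and $\b v_n\to\b v_\eta$. By \eqref{e:taylor} we have $\int_\Omega|\sigma\eta_n|\dx\to0$, so $\eta\in T_1$. Now \eqref{e:taylor} contradicts \eqref{e:legendre}.

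(c) If \eqref{e:stable} fails, there are $(z_n,\rho_n),(z_n',\rho_n')\to(z,\Lambda^*\b y)$ with $\|\rho_n-\rho_n'\|_{\mathcal R}=o(t_n)$, where $t_n:=\|z_n-z_n'\|>0$. By \eqref{e:finefree} and Lemma~\ref{l:secant}, each weak limit of $(z_n-z_n')/t_n$ lies in the kernel of $\cL''(z)$ on $X_0$ and so vanishes. This contradicts \eqref{e:garding}.

At a local minimizer, let $\eta\in T_1\cap H^1_{(0)}=T_0\cap H^1_{(0)}$ satisfy $Q(\eta)=0$. By (a), $\eta$ lies in the kernel of the bilinear form of $Q$ on this space. Since $L^*$ is invertible, we can choose $\b r\in\b V$ so that $\cL''(z)(\eta,\b v_\eta,\b r)$ vanishes on $\{0\}\times\b V\times\{\b0\}$. By the definition of $\b v_\eta$, it also vanishes on $\{0\}\times\{\b0\}\times\b V$ and on all $(\theta,\b v_\theta,\b0)\in X_0$. These subspaces span $X_0$, and hence $\eta=0$.
\end{proof}

\section{Transversality}\label{s:trans}

We write $\curl\b w:=(\partial_iw_j-\partial_jw_i)_{i,j}$, and $\b w\equiv\b w'$ if $\curl(\b w-\b w')=0$ in the sense of distributions. On a ball in dimension $d\le3$, the spaces $H^2$ and $H^3$ are algebras, and $H^2\cdot H^1\subset H^1$.

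\subsection{Rough forces}

Let $B\subset\Omega$ be a ball. Consider $a\in H^3(B)$ and solenoidal fields $\b u\in\b H^2(B)$ and $\b k,\b v\in\b H^3(B)$ such that
\begin{subequations}\label{e:R}
\begin{align}
\curl(\mu\Delta\b u+\b f)&\in L^2(B),\label{e:R1}\\
\curl(\mu\Delta\b k-(\b u\cdot\nabla)\b u)&\in H^1(B),\label{e:R2}\\
\curl(\mu\Delta\b v-(\b v\cdot\nabla)\b u)&\in H^1(B),\label{e:R3}\\
\curl(a\b u+S(\b v)\b u+S(\b k)\b v)&\in H^2(B).\label{e:R4}
\end{align}
\end{subequations}
We call $\b f\in\b L^2(\Omega)$ \emph{rough} if, on every ball, each such quadruple has $a=0$ and $\b v=\b0$. Adding an $\b H^1$ field to $\b f$ does not affect this property.

\begin{lemma}\label{l:rough}
The rough forces form a residual subset of $\b L^2(\Omega)$.
\end{lemma}

\begin{proof}
Fix a rational ball $B$ and $N\in\N$. Let $\mathcal C$ be the set of forces which admit a quadruple with
\[
\|a\|_{L^2(B)}+\|\b v\|_{L^2(B)}\ge1/N,
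\]
and for which the norms of $a,\b u,\b k,\b v$ and of the four curls in the spaces above are at most $N$. Let $\mathcal C'\subset\mathcal C$ be defined in the same way, with the additional requirement
\begin{equation}\label{e:trace}
d\mu a+2\b u\cdot\b v=0\quad\text{in }B.
\end{equation}
All conditions pass to weak limits, so both sets are closed. It suffices to show that $\mathcal C$ has empty interior.

Let $\b f$ be an interior point of $\mathcal C$. Let $\b e_i$ be the unit vectors, with indices taken modulo $d$. For some $c>0$, all the forces
\[
\b f_n:=\b f+2\mu c\sum_{i=1}^d\cos(nx_i)\,\b e_{i+1}
\]
lie in $\mathcal C$. Along a subsequence, their quadruples converge weakly to an admissible quadruple $(a,\b u,\b k,\b v)$ for $\b f$.

Fix $i$ and put $j:=i+1$. For a sequence $(w_n)$ we denote by $[w]_m$ the distributional limit of $n^me^{-\ii nx_i}w_n$. This is a Fourier version of the two-scale limit \cite{Allaire}. Suppose that $w_n$ is bounded in $H^m(B)$, $m\ge0$. Integration by parts and the Rellich theorem show that, along a subsequence, $[w]_m$ exists and equals the weak $L^2$ limit of $e^{-\ii nx_i}(-\ii\partial_i)^mw_n$. We obtain three rules.
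\begin{itemize}
\item $[\partial_lw]_{m-1}=\ii\delta_{il}[w]_m$, and $[w]_m=0$ if $w_n$ is bounded in $H^{m+1}$.
\item If $\b w_n$ and $\curl\b w_n$ are both bounded in $H^m$, then the components of $[\b w]_m$ with index $l\ne i$ vanish. This follows from the first rule.
\item If $w_n\wto w$ in $H^m$, $m\in\{1,2\}$, and $w_n'\wto w'$ in $H^2$, then $[ww']_m=w'[w]_m+w[w']_m$. Indeed, bounded sequences in $H^2$ are precompact in $C(\overline B)\cap W^{1,4}$, so the remaining terms of the Leibniz formula converge strongly in $L^2$.
\end{itemize}

From \eqref{e:R1} and $\dv\b u_n=0$ we get $[\b u]_2=c\,\b e_j$. Then \eqref{e:R2} and \eqref{e:R3} give
\[
\mu[k_j]_3=-\ii c\,u_i,\qquad\mu[v_j]_3=-\ii c\,v_i.
\]
The $j$-th component of the field in \eqref{e:R4} now yields
\[
0=ca+2c\,\partial_jv_j+\ii[v_j]_3u_i+\ii[k_j]_3v_i=c\Big(a+2\partial_jv_j+\frac2\mu u_iv_i\Big).
\]
Summing over $i$ and using $\dv\b v=0$, we obtain \eqref{e:trace}. So the interior of $\mathcal C$ is contained in $\mathcal C'$.

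Hence $\b f$ is an interior point of $\mathcal C'$. We repeat the construction with quadruples that satisfy \eqref{e:trace} for every $n$. Applying $[\,\cdot\,]_2$ to this identity gives
\[
0=\b v\cdot[\b u]_2=c\,v_j.
\]
As $i$ was arbitrary, $\b v=\b0$, and then $a=0$ by \eqref{e:trace}. This contradicts the lower bound $1/N$.
\end{proof}

\subsection{Singular states}

At a stationary point $\alpha(\varphi)\in H^2_{loc}$ by Lemma~\ref{l:obstacle}, and $\b u\in\b H^2_{loc}$ by interior regularity for the Navier--Stokes equations. Repeated use of interior regularity for the Stokes equations \cite[Chapters IV and IX]{Galdi} then shows, for solenoidal $\b H^1$ fields $\b v$ and $\b r$, that
\begin{equation}\label{e:boot}
\begin{aligned}
L\b v\equiv\b w\in\b H^1_{loc}&\implies\b v\in\b H^3_{loc},\\
L^*\b r\equiv\b w\in\b H^m_{loc}&\implies\b r\in\b H^{m+2}_{loc},\qquad m=1,2.
\end{aligned}
\end{equation}
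The case $m=2$ holds because $L^*$ contains no derivative of $\b u$. Fix a countable set $\mathcal V$ of solenoidal $C_c^\infty$ fields which is dense in $\b V$, and hence in $\b V'$.

\begin{lemma}\label{l:singular}
(a) For each $(\varphi,\b u)\in\Phi_{ad}\times\b U$ there is $\b w\in\mathcal V$ such that $(\varphi,\b u+t\b w)$ is regular for all small $t\ne0$.

(b) There is a countable family $\mathcal D$ of real $C^1$ functions on open subsets of $H^1(\Omega)\times\b U$ with the following properties. For each singular $\omega\in\Phi_{ad}\times\b U$, some $D\in\mathcal D$ satisfies $D(\omega)=0$ and $\partial_{\b u}D(\omega)\ne0$. At a stationary point in the domain of any $D\in\mathcal D$,
\begin{equation}\label{e:Dprime}
D'(\omega)(\eta,\b v)=\sum_l\int_\Omega\alpha'(\varphi)\eta\,\b v_l\cdot\b r_l-(S(\b r_l)\b v_l)\cdot\b v\dx,
\end{equation}
with finitely many $\b v_l\in\b V\cap\b H^3_{loc}$ and $\b r_l\in\b V\cap\b H^4_{loc}$.
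\end{lemma}

\begin{proof}
(a) By \eqref{e:hopf}, $L(\varphi,\b\psi)$ is coercive. Choose $\b w$ with $\b u+\b w$ so close to $\b\psi$ that $L(\varphi,\b u+\b w)$ is invertible. We have
\[
L(\varphi,\b u+t\b w)=L(\varphi,\b u+\b w)+(t-1)M,\qquad M\b v:=(\b w\cdot\nabla)\b v+(\b v\cdot\nabla)\b w.
\]
Since $M$ is compact, the singular values of $t$ form a discrete set.

(b) Let $\omega$ be singular and take $\b w$ from (a). There is an operator $K=\sum_{i=1}^m(\b w_i',\cdot)\b w_i$ with $\b w_i,\b w_i'\in\mathcal V$ such that $L(\omega)+K$ is invertible. On the open set where $A:=(L+K)^{-1}$ exists, $L$ is singular exactly when
\[
D_0:=\det\big(\delta_{ij}-(\b w_i',A\b w_j)\big)=0.
\]
By (a), the analytic function $t\mapsto D_0(\varphi,\b u+t\b w)$ has a zero of finite order $p\ge1$ at $t=0$. We put $D:=\partial_{\b w}^{p-1}D_0$. Only countably many triples $(K,\b w,p)$ occur.

The function $D$ is a polynomial in the numbers $(\b w_i',A(MA)^l\b w_j)$. Its derivative is therefore a linear combination of terms $\langle\dot L\b v_*,\b r_*\rangle$, where $\dot L$ is the derivative of $L$ in the direction $(\eta,\b v)$ and
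\[
\b v_*=A(MA)^l\b w_j,\qquad\b r_*=A^*(M^*A^*)^{l'}\b w_i'.
\]
Each term has the form in \eqref{e:Dprime}. The regularity of $\b v_*$ and $\b r_*$ follows from \eqref{e:boot} by induction on $l$ and $l'$.
\end{proof}

We add the zero function to $\mathcal D$. We regard $D'(\omega)$ as a functional on $X$ that does not depend on the third component.

\subsection{Injectivity of $\Lambda$}

\begin{lemma}\label{l:trans}
Let $z$ be stationary for a datum whose force is rough.

(a) Let $D\in\mathcal D$ be defined at $\omega$, and let $\zeta=(\eta,\b v,\b r)\in X$ satisfy $\Lambda\zeta=0$ and $\cL''(z)\zeta=D'(\omega)$ on $X_0$. Then $\eta=0$ in $I$. If $\zeta\in X_0$, then $\zeta=0$.

(b) If $z'\ne z$ is stationary for the same datum, then $\Lambda z'\ne\Lambda z$.
\end{lemma}

\begin{proof}
(a) We have $W\in H^1_{loc}(\Omega)$, so \eqref{e:mult} gives $\varphi\in H^3_{loc}(I)$. Condition \eqref{e:R1} holds on each ball $B\Subset\Omega$ by \eqref{e:state}. Put $a:=\alpha'(\varphi)\eta\in H^1_{loc}(\Omega)$. Testing with $\{0\}\times\{\b0\}\times\b V$ gives
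\begin{equation}\label{e:lin1}
L\b v+a\b u\equiv\b0,
\end{equation}
so $\b v\in\b H^3_{loc}(\Omega)$ by \eqref{e:boot}. Since $\Lambda\zeta=0$, the same holds for $\b r$. Testing with mean-free functions in $C_c^\infty(I)$ shows that
\[
-\gamma\epsilon\Delta\eta+\Big(\alpha''(\varphi)W-\frac\gamma\epsilon\Big)\eta+\alpha'(\varphi)\Big((\b u-\b q)\cdot\b v-\b u\cdot\b r-\sum_l\b v_l\cdot\b r_l\Big)
\]
is constant in $I$. This gives first $\eta\in H^2_{loc}(I)$ and then $\eta\in H^3_{loc}(I)$. By (A2), $a\in H^3_{loc}(I)$.

In case (II) we have $\b v=\b r=\b0$, so $a\b u\equiv\b0$. Let $\b k\in\b V$ solve $\mu\Delta\b k=(\b u\cdot\nabla)\b u$ in $\b V'$. Then $\b k\in\b H^3_{loc}$, and \eqref{e:R} holds on every ball $B\Subset I$.

In case (I) we put $\b k:=\b q$ if $\vartheta=1$, and $\b k:=\b u-\b q$ if $\vartheta=0$. For both values,
\begin{equation}\label{e:uk}
\alpha(\varphi)(\b u-\b k)-\mu\Delta(\b u-\b k)+S(\b k)\b u\equiv\b f.
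\end{equation}
For $\vartheta=1$ this is \eqref{e:adj}. For $\vartheta=0$ it is the sum of \eqref{e:state} and \eqref{e:adj}, because $S(\b u)\b u\equiv(\b u\cdot\nabla)\b u$. Subtracting \eqref{e:uk} from \eqref{e:state} gives
\begin{equation}\label{e:k}
L^*\b k\equiv-(\b u\cdot\nabla)\b u.
\end{equation}
Hence $\b k\in\b H^3_{loc}(\Omega)$, and \eqref{e:R2} holds. The condition $\Lambda\zeta=0$ says that the variation of $\b k$ in the direction $\zeta$ equals $\b v$. The linearization of \eqref{e:uk} contained in $\cL''(z)\zeta=D'(\omega)$ therefore reads
\begin{equation}\label{e:lin2}
a(\b u-\b k)+S(\b v)\b u+S(\b k)\b v\equiv\pm\sum_lS(\b r_l)\b v_l,
\end{equation}
with a sign depending on $\vartheta$. The right-hand side lies in $\b H^3_{loc}(\Omega)$. So \eqref{e:lin1} and \eqref{e:lin2} imply \eqref{e:R3} and \eqref{e:R4} on every ball $B\Subset\Omega$ with $a\in H^3(B)$.

In both cases roughness gives $a=0$ in $I$, and hence $\eta=0$ in $I$ by (A2). If $\zeta\in X_0$, then $\eta=0$ in $\Omega$. This settles case (II). In case (I), \eqref{e:R} now holds on every ball $B\Subset\Omega$, so $\b v=\b0$ and $\b r=\vartheta\b v=\b0$.

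(b) Suppose that $\Lambda z=\Lambda z'$, and put $a:=\alpha(\varphi)-\alpha(\varphi')$ and $\b v:=\b u-\b u'$. Both are continuous in $\Omega$. Moreover, $a\in H^3_{loc}$ on the open dense set $\Omega_0:=\Omega\setminus(\partial I\cup\partial I')$, where $I'$ belongs to $z'$. In case (II), $\b v=\b0$ and $a\b u\equiv\b0$, so \eqref{e:R} holds on balls $B\Subset\Omega_0$ as before.

In case (I), $\b v=\b k-\b k'\in\b H^3_{loc}(\Omega)$. Let $\bar{\b u}$, $\bar{\b k}$ and $\bar\alpha$ be the arithmetic means of the respective quantities for $z$ and $z'$. Averaging \eqref{e:state} and \eqref{e:k} gives \eqref{e:R1} and \eqref{e:R2} for $\bar{\b u},\bar{\b k}$, since the mean of the convective terms differs from $(\bar{\b u}\cdot\nabla)\bar{\b u}$ by $\frac14(\b v\cdot\nabla)\b v\in\b H^2_{loc}$. The equations \eqref{e:state} and \eqref{e:uk} are quadratic in $(\alpha(\varphi),\b u,\b k)$. Their differences are thus exactly \eqref{e:lin1} and \eqref{e:lin2} at $(\bar\alpha,\bar{\b u},\bar{\b k})$, with zero right-hand sides. So $(a,\bar{\b u},\bar{\b k},\b v)$ satisfies \eqref{e:R} on balls $B\Subset\Omega_0$.

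In both cases $a$ and $\b v$ vanish in $\Omega_0$, and by continuity in $\Omega$. As $\alpha$ is injective on $[-1,1]$, we get $z=z'$.
\end{proof}

\section{Generic data}\label{s:generic}

\subsection{A Sard lemma}

We use the theorems of Kirszbraun, Rademacher and Lebesgue, and the area formula, see \cite{Federer}. Rademacher's theorem remains valid for maps with values in a Hilbert space.

\begin{lemma}\label{l:sard}
Let $\mathbb H$ be a separable Hilbert space of infinite dimension, and let $\pi:\mathbb H\to\R^m$ be linear and continuous. Let $E\subset\mathbb H$ carry a separable metrizable topology finer than the norm topology. Suppose that for each $p\in E$ there is a subspace $S_p$ with $\dim S_p\le m$ and $\pi S_p\ne\R^m$ such that
\[
\dist(p_n-p_n',S_p)=o(\|p_n-p_n'\|_{\mathbb H})\quad\text{whenever }p_n,p_n'\to p\text{ in }E.
\]
Then $\pi(E)$ is a Lebesgue null set.
\end{lemma}

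\begin{proof}
Given $p_0\in E$, let $P$ be the orthogonal projection onto an $m$-dimensional space $\Sigma\supset S_{p_0}$. On some open neighborhood $O$ of $p_0$ in $E$ we have $\|p-p'\|_{\mathbb H}\le2\|P(p-p')\|_{\mathbb H}$. Countably many such neighborhoods cover $E$, so it suffices to consider $\pi(O)$. The inverse of $P|_O$ extends to a Lipschitz map $\Gamma:\Sigma\to\mathbb H$.

Let $(O_l)$ be a countable base of $O$. Let $N\subset\Sigma$ be a null set which contains the points where $\Gamma$ is not differentiable and, for every $l$, the points of $P(O_l)$ at which this set does not have outer density one.

Take $p\in O$ with $x:=Pp\notin N$, and let $\nu\in\Sigma$. The image under $P$ of every neighborhood of $p$ has outer density one at $x$. Hence there are $p_n\to p$ in $E$ and $t_n\searrow0$ with $Pp_n=x+t_n\nu+o(t_n)$. It follows that $\Gamma'(x)\nu\in S_p$. So the Jacobian of $\pi\Gamma$ vanishes on $P(O)\setminus N$, and the area formula proves the claim.
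\end{proof}

\subsection{Stationary points}

The study of minimizers will require a shifted system. For $\delta\ge0$ let
\[
\mathcal M_\delta:=\{(\bar{\b y},z)\in\b Y\times Z\mid z\text{ is stationary for }\bar{\b y}-\delta\Lambda z\},
\qquad\mathcal H_\delta:=\cL''(z)-\delta\Lambda^*\Lambda.
\]
The set $\mathcal M_\delta$ is closed, and $\mathcal H_\delta:X_0\to X_0'$ is symmetric and Fredholm of index zero. We call a point of $\mathcal M_\delta$ \emph{bad} if $\omega$ is singular, or $T_0\ne T_1$, or $\mathcal H_\delta$ has a nontrivial kernel on $X_0$.

\begin{lemma}\label{l:dense}
For each $\delta\ge0$, the set of $\bar{\b y}$ over which $\mathcal M_\delta$ has no bad point is dense in $\b Y$. For $\delta=0$ it is a dense $G_\delta$ set.
\end{lemma}

\begin{proof}
Choose linearly independent $\b b_1,\b b_2,\ldots\in\b Y$ with dense span and $\sum_j\|\b b_j\|_{H^1}<\infty$. Let $\b Y_m$ be the span of the first $m$ of them. For $m\in\N$ and $D\in\mathcal D$, let $E_{m,D}$ be the set of points of $\mathcal M_\delta$ at which $D(\omega)=0$ and the following two conditions hold.
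\begin{itemize}
\item[(E1)] No nonzero $\zeta$ in the kernel of $\mathcal H_\delta$ on $X_0$ satisfies $\Lambda\zeta\perp\b Y_m$.
\item[(E2)] Some $\zeta\in X_1$ satisfies $\mathcal H_\delta\zeta=D'(\omega)$ on $X_0$ and $\Lambda\zeta\not\perp\b Y_m$.
\end{itemize}

\emph{Step 1: if the force in $\bar{\b y}$ is rough, every bad point over $\bar{\b y}$ lies in some $E_{m,D}$.}
The force in $\bar{\b y}-\delta\Lambda z$ is also rough, and $\mathcal H_\delta\zeta=\cL''(z)\zeta$ when $\Lambda\zeta=0$. So Lemma~\ref{l:trans}(a) applies to $\mathcal H_\delta$. It shows that $\Lambda$ is injective on the finite dimensional kernel, and thus (E1) holds for large $m$. It remains to find $D$ with $D(\omega)=0$ and $\zeta\in X_1$ with $\mathcal H_\delta\zeta=D'(\omega)$ on $X_0$ and $\Lambda\zeta\ne0$.

If the kernel is nontrivial, take $D=0$ and a nonzero element of the kernel. We may therefore assume that $\mathcal H_\delta:X_0\to X_0'$ is invertible. If $\omega$ is singular, take $D$ from Lemma~\ref{l:singular}(b) and $\zeta:=\mathcal H_\delta^{-1}D'(\omega)\ne0$. Then $\Lambda\zeta\ne0$ by Lemma~\ref{l:trans}(a).

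Suppose finally that $T_0\ne T_1$, and take $D=0$. For any $\theta\in T_1$ there is $\zeta=(\eta,\b v,\b r)\in X_1$ with $\eta-\theta\in T_0$ and $\mathcal H_\delta\zeta=0$ on $X_0$. To obtain it, correct the mean of $\theta$ by a multiple of $1-\varphi^2$ and then solve for a correction in $X_0$. If $\theta\notin T_0$, then $\eta\ne0$. Should $\eta$ vanish in $I$, repeat the construction with $|\eta|$ in place of $\theta$. The new first component equals $|\eta|$ outside $I$ and has mean zero, so it does not vanish in $I$. In either case Lemma~\ref{l:trans}(a) gives $\Lambda\zeta\ne0$.

\emph{Step 2: the projection $N_{m,D}$ of $E_{m,D}$ to $\b Y$ meets every affine space $\b y_0+\b Y_m$ in a null set.}
Consider
\[
E:=\{(\bar{\b y}-\b y_0,z)\mid(\bar{\b y},z)\in E_{m,D},\ \bar{\b y}\in\b y_0+\b Y_m\}\subset\mathbb H:=\b Y_m\times L^2(\Omega)^{1+2d}.
\]
We give $E$ the topology of convergence in $\b Y_m\times Z$ together with fine convergence of $G(z)$.

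Let $p_n\ne p_n'$ converge to $p$ in $E$. By \eqref{e:garding}, the vectors $(p_n-p_n')/\|p_n-p_n'\|_{\mathbb H}$ are bounded in $\b Y_m\times X$, and hence precompact in $\mathbb H$. By Lemma~\ref{l:secant}, and because $D$ vanishes on $E$, each limit $(\dot{\b y},\dot z)$ satisfies
\begin{equation}\label{e:tangent}
\dot z\in X_0,\qquad\mathcal H_\delta\dot z+\Lambda^*\dot{\b y}=0\text{ on }X_1,\qquad D'(\omega)\dot z=0.
\end{equation}
Let $S_p$ be the space of solutions of \eqref{e:tangent}. It lies in the kernel of
\[
\b Y_m\times X_0\to X_0',\qquad(\dot{\b y},\dot z)\mapsto\mathcal H_\delta\dot z+\Lambda^*\dot{\b y}.
\]
This operator has index $m$ and is onto by (E1). Thus $\dim S_p\le m$. Testing \eqref{e:tangent} with $\zeta$ from (E2) gives
\[
(\dot{\b y},\Lambda\zeta)=-\mathcal H_\delta[\zeta,\dot z]=-D'(\omega)\dot z=0.
\]
So $S_p$ does not project onto $\b Y_m$, and Lemma~\ref{l:sard} applies.

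\emph{Step 3: density.}
We first check that $N_{m,D}$ is analytic. Let $\zeta_l(\varphi)$ be the continuous maps from (S0) whose values are dense in $X_0$, and let $\pi_m$ be the orthogonal projection onto $\b Y_m$. By the Fredholm property, (E1) holds if and only if there is $C\in\N$ with
\[
\|\zeta_l\|\le C\Big(\sup_{l'}\frac{|\mathcal H_\delta[\zeta_l,\zeta_{l'}]|}{\max(1,\|\zeta_{l'}\|)}+\|\pi_m\Lambda\zeta_l\|_{\b Y}\Big)\quad\forall l.
\]
This is a Borel condition on $z$. By (S0) and (S1), the requirements on $\zeta$ in (E2) define a Borel subset of $\mathcal M_\delta\times X$. So $N_{m,D}$ is a continuous image of a Borel subset of a Polish space.

Now let $\b y_0$ have a rough force and let $\tau>0$. As in the theory of prevalence \cite{HSY}, put
\[
\bar{\b y}:=\b y_0+\sum_jt_j\b b_j,
\]
with $t_j$ independent and uniformly distributed in $[-\tau,\tau]$. The event $\bar{\b y}\in N_{m,D}$ is analytic, hence measurable \cite[Theorem 21.10]{Kechris}. It has probability zero by Step 2 and Fubini's theorem. The force in $\bar{\b y}$ is always rough, so by Step 1 there is almost surely no bad point over $\bar{\b y}$. Since $\tau$ is arbitrary, density follows from Lemma~\ref{l:rough}.

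\emph{Step 4: the case $\delta=0$.}
We claim that the bad points form an $F_\sigma$ set. The singular points form a closed set. The set where $T_0\ne T_1$ is the union of the closed sets
\[
\{\dist(\eta,T_0)\ge\dist(\eta,T_1)+1/l\},
\]
with $l\in\N$ and $\eta$ from a countable dense subset of $H^1(\Omega)$.

Let $z_n\to z$, and let $\zeta_n$ be unit vectors in the kernel of $\cL''(z_n)$ on $X_0(G(z_n))$. A weak limit $\zeta$ is nonzero by \eqref{e:lingarding}, lies in $X_1$ by (S1), and satisfies $\cL''(z)\zeta=0$ on $X_0$ by (S0). Either $T_0\ne T_1$ at $z$, or $\zeta$ lies in the kernel. So the closure of the set of points with nontrivial kernel consists of bad points, which proves the claim.

By Lemma~\ref{l:compact}(b), a closed subset of $\mathcal M_0$ on which $\b q$ is bounded has a closed projection to $\b Y$. Hence the data with a bad point form an $F_\sigma$ set.
\end{proof}

\subsection{Local minimizers}

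\begin{lemma}\label{l:minimizers}
The data which have a singular local minimizer form a meager set.
\end{lemma}

\begin{proof}
Let $O'\subset O$ be concentric open balls in $H^1\times\b H^1$ with radii $r$ and $2r$. Let $\mathcal N$ be the set of $\b y$ for which some singular feasible pair in $O'$ minimizes $J_{\b y}$ among the feasible pairs in $O$. Countably many choices of the balls account for all singular local minimizers. So it suffices to show that $\mathcal N$ is nowhere dense.

Suppose that $\mathcal N$ is dense in an open ball $\mathcal B\subset\b Y$ of radius $\varrho$. We may assume that its center $\b y_0$ lies in $\mathcal N$. For $\|\bar{\b y}-\b y_0\|_{\b Y}<\varrho/4$ consider the problem
\begin{equation}\label{e:aux}
\min\ \Psi(\b y,\omega):=J_{\b y}(\omega)+\frac1{2\delta}\|\b y-\bar{\b y}\|_{\b Y}^2
\end{equation}
over all $\b y\in\overline{\mathcal B}$ and all $\omega\in\overline{O'}$ that are feasible for $\b y$. By Lemma~\ref{l:compact}(a), $J_{\b y}(\omega)$ is bounded on this set and minimizers exist. Comparing with a pair over $\b y_0$, we can fix $\delta>0$, independently of $\bar{\b y}$, so that all minimizers have $\b y\in\mathcal B$. We then choose $\bar{\b y}$ in the dense set of Lemma~\ref{l:dense}.

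We claim that the minimum does not decrease if all feasible $(\b y,\omega)\in\mathcal B\times O$ are admitted. Given such a point, take $\b w$ from Lemma~\ref{l:singular}(a). For small $t\ne0$ the pair $(\varphi,\b u+t\b w)$ is regular, and it is feasible for the force
\[
\b f+tL\b w+t^2(\b w\cdot\nabla)\b w.
\]
This force tends to $\b f$ in $\b L^2(\Omega)$, because $\b w$ is smooth. Regular pairs can be continued to all nearby data by the implicit function theorem. Hence $(\b y,\omega)$ is a limit of feasible points $(\b y_n,\omega_n)\in(\mathcal N\cap\mathcal B)\times O$. By the definition of $\mathcal N$, each $\omega_n$ can be replaced by a feasible pair in $O'$ without increasing $\Psi$. This proves the claim.

Every minimizer $(\b y,\omega)$ of \eqref{e:aux} is therefore a local minimizer of $\Psi$ on $\b Y\times\Phi_{ad}\times\b U$, subject only to $e(\omega)=\b f$. The derivative of this constraint with respect to $(\b u,\b f)$ is onto, since the range of $L$ is closed and of finite codimension and $\b L^2(\Omega)$ is dense in $\b V'$. The multiplier rule \cite{ZK} gives $\b q\in\b V$ such that $z=(\omega,\b q)$ is stationary for $\b y$ and
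\[
\Lambda z+(\b y-\bar{\b y})/\delta=0.
\]
Thus $(\bar{\b y},z)\in\mathcal M_\delta$. By the choice of $\bar{\b y}$, every minimizer of \eqref{e:aux} is regular.

Let $(\b y,\omega)$ be one of them. Choose $\b y_n\in\mathcal N$ with $\b y_n\to\b y$, and corresponding singular minimizers $\omega_n\in O'$. Lemma~\ref{l:compact}(a) yields a limit $\omega_\infty\in\overline{O'}$ which is singular and feasible for $\b y$. Since $\omega$ is regular, there are also pairs $\tilde\omega_n\to\omega$ that are feasible for $\b y_n$. They lie in $O$ for large $n$, so
\[
J_{\b y}(\omega_\infty)\le\liminf J_{\b y_n}(\omega_n)\le\lim J_{\b y_n}(\tilde\omega_n)=J_{\b y}(\omega).
\]
Hence $(\b y,\omega_\infty)$ is a singular minimizer of \eqref{e:aux}, a contradiction.
\end{proof}

\subsection{The global minimizer and the end of the proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:open}]
Let $\mathcal G$ be the set of data with a rough force, no degenerate stationary point and no singular local minimizer. It is residual by Lemmas \ref{l:rough}, \ref{l:dense} and \ref{l:minimizers}. By Lemma~\ref{l:compact}(b), the stationary points for a given datum with $\|\b q\|\le R$ form a compact set, which is finite if all its points are stable. Theorem~\ref{t:local} now gives (i)--(iii) on $\mathcal G$.

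The set in Theorem~\ref{t:open}(b) contains $\mathcal G$. It is open by Lemma~\ref{l:compact}(b), since stability passes to nearby points. It remains to prove Theorem~\ref{t:open}(a); intersecting that set with $\mathcal G$ then gives (iv).

Suppose that all global minimizers for $\b y$ are regular. Let $\b y_n\to\b y$, with global minimizers $\omega_n$. Continuing a regular minimizer shows that $\limsup J_{\b y_n}(\omega_n)\le\min J_{\b y}$. By Lemma~\ref{l:compact}(a), a subsequence converges weakly to a global minimizer for $\b y$, and the operators $L(\omega_n)$ eventually have uniformly bounded inverses. So the $\omega_n$ extend to stationary points with bounded adjoint states. Lemma~\ref{l:compact}(b) then gives the following fact.
\begin{itemize}
\item[($*$)] For data close to $\b y$, every global minimizer extends to a stationary point close to that of some global minimizer for $\b y$. The latter points form a compact set.
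\end{itemize}

If $\b y$ lies in the set of Theorem~\ref{t:open}(a), then ($*$) and \eqref{e:stable} give uniqueness and Lipschitz dependence near $\b y$. Stability and \eqref{e:SSC} persist, so the set is open.

To prove density, let $\b y\in\mathcal G$ and $m_0:=\min J_{\b y}$. By ($*$) and stability there are finitely many global minimizers, with stationary points $z_1,\dots,z_l$. The vectors $\Lambda z_i$ are distinct by Lemma~\ref{l:trans}(b). After renumbering, we can choose $\b b\in\b Y$ with
\[
(\b b,\Lambda z_1)<(\b b,\Lambda z_i)\quad\text{for all }i\ne1.
\]
Put $\b y_t:=\b y+t\b b$ for small $t>0$. Continue the state of $z_1$ to a state $\b u_t=\b u_1+O(t)$ for $\b y_t$, keeping $\varphi_1$ fixed. By \eqref{e:adj},
\[
\min J_{\b y_t}\le\cL_{\b y_t}(\varphi_1,\b u_t,\b q_1)=m_0+t(\b b,\Lambda z_1)+O(t^2).
\]
By ($*$) and \eqref{e:stable}, the stationary point $z^t$ of any global minimizer for $\b y_t$ satisfies $\|z^t-z_i\|\le Ct$ for some $i$. Since $\cL_{\b y}'(z_i)(z^t-z_i)\ge0$, we get
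\[
\min J_{\b y_t}=\cL_{\b y}(z^t)+t(\b b,\Lambda z^t)\ge m_0+t(\b b,\Lambda z_i)-O(t^2).
\]
For small $t$ this forces $i=1$, and then $z^t$ is unique by \eqref{e:stable}. It is stable and satisfies \eqref{e:SSC}, because $z_1$ does. So $\b y_t$ lies in the set of Theorem~\ref{t:open}(a).
\end{proof}

\section{A posteriori error estimation}\label{s:error}

The method of \cite{GHHK} replaces the bounds on $\varphi$ by a Moreau--Yosida penalty, with Lagrangian
\[
\cL^s_{\b y}(z):=\cL_{\b y}(z)+\frac1{2s}\|\lambda_s(\varphi)\|_{L^2}^2.
\]
The estimate in \cite[Theorem 5]{GHHK} concerns one step of the resulting gradient flow. Its right-hand side contains a term that depends on the exact velocities, and a sign condition on $W$ is used to control the error. Stability gives a local bound for the distance to an exact solution of the unpenalized problem, which needs neither. By Theorem~\ref{t:open}, it applies to the optimal design for an open and dense set of data.

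\begin{theorem}\label{t:error}
Let $z$ be a stable stationary point for $\b y$. There are $\varrho,C>0$ such that, for every $s>0$ and every $z_h=(\varphi_h,\b u_h,\b q_h)\in H^1\times\b H^1\times\b H^1_0$ with $\int_\Omega\varphi_h\dx=\beta|\Omega|$ and $\|z_h-z\|<\varrho$,
\begin{align*}
\|z_h-z\|\le C\Big(&\|(\cL_{\b y}^s)'(z_h)\|_{X'}+\|\dv\b u_h\|_{L^2}+\|\dv\b q_h\|_{L^2}\\
&+\|\b u_h-\b g\|_{H^{1/2}(\partial\Omega)}+s^{-1/2}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Replace $\b u_h$ and $\b q_h$ by their nearest points in $\b U$ and $\b V$. By trace lifting and the Bogovskii operator \cite[Chapter III]{Galdi}, the changes are bounded by the three middle terms. So is the change of the residual, since $\cL'$ is locally Lipschitz and the penalty involves only $\varphi_h$. We may thus assume $\b u_h\in\b U$ and $\b q_h\in\b V$.

Put $r:=\|(\cL^s_{\b y})'(z_h)\|_{X'}$ and $\sigma_h:=\lambda_s(\varphi_h)$. Let $\hat\varphi,\hat\sigma$ be given by Lemma~\ref{l:obstacle} for $G=G(z_h)$. For small $\varrho$, the norm $\|\hat\sigma\|_{L^2}$ is uniformly bounded. The function $\varphi_h-\sigma_h/s$ is the truncation of $\varphi_h$ to $[-1,1]$. Hence $(\sigma_h-\hat\sigma)(\varphi_h-\sigma_h/s-\hat\varphi)\ge0$, and
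\[
(\sigma_h-\hat\sigma,\varphi_h-\hat\varphi)\ge\frac1s(\sigma_h-\hat\sigma,\sigma_h)\ge-\frac1{4s}\|\hat\sigma\|^2_{L^2}.
\]
Testing the residual and \eqref{e:mult} with $\varphi_h-\hat\varphi\in H^1_{(0)}$ gives
\[
\gamma\epsilon\|\nabla(\varphi_h-\hat\varphi)\|^2_{L^2}\le r\|\varphi_h-\hat\varphi\|+C/s,
\]
so that $\|\varphi_h-\hat\varphi\|\le C(r+s^{-1/2})$.

The point $\hat z:=(\hat\varphi,\b u_h,\b q_h)$ is $\hat\rho$-stationary for
\[
\hat\rho:=\big(G(z_h)-G(\hat z),\,-\partial_{\b u}\cL(\hat z),\,-\partial_{\b q}\cL(\hat z)\big).
\]
The pair $(\hat z,\hat\rho)$ does not depend on $s$, and it tends to $(z,\Lambda^*\b y)$ as $z_h\to z$. Moreover,
\[
\|\hat\rho-\Lambda^*\b y\|_{\mathcal R}\le C\big(r+\|\varphi_h-\hat\varphi\|\big).
\]
The assertion follows from \eqref{e:stable} and the triangle inequality.
\end{proof}

\begin{remark}
The approximation $z_h$ need not solve a discrete system exactly. So the bound covers the errors due to discretization, penalization and stopping of the iteration together. The constants $\varrho$ and $C$ depend on $z$ and on the model parameters, and we make no claim of uniformity as $\epsilon\searrow0$.
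\end{remark}

\end{document}
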